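# Damper Placement in Mass-spring-damper Networks with Entropic Kinetic Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mass-spring-damper dynamics of Yu, Açıkmeşe and Mesbahi carries a damper on every edge. We determine which dampers can be removed when the kinetic energy is the entropy of a product of two-point simplices. With quadratic energy, any invariant subspace of the Laplacian that the dampers miss can sustain an oscillation. With entropy, we prove that only subspaces defined by equations $x_i=\pm x_j$ and $x_i=\text{const}$ can do so, on every graph and for every choice of spring constants. This yields a necessary and sufficient convergence criterion in terms of equitable partitions. If the minimizers avoid the mid-planes of the feasible box, one damper suffices on any tree. The $m$-cube then needs exactly $m$ dampers, against at least $\binom{m}{\lfloor m/2\rfloor}$ in the Euclidean case.

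## 1 Introduction

Many methods for distributed optimization couple neighboring nodes through an integral term and a proportional term [1, 2]. Yu, Açıkmeşe and Mesbahi [3] interpret these terms as springs and dampers, and replace the quadratic kinetic energy by a Bregman divergence. Their analysis, like the later one in [4], uses a damper on every edge.

Partial damping is well understood when the kinetic energy is quadratic. The network settles exactly when the dampers detect every nontrivial invariant subspace of the spring Laplacian [5]; see [6, 7] for related models. Non-quadratic costs do not change the nature of this test, since the limiting motions of Euclidean saddle-point dynamics solve a linear equation [8]. Consequently, a repeated Laplacian eigenvalue forces many dampers.

With a non-Euclidean kinetic energy, however, the limiting motions solve a nonlinear Hamiltonian equation. Equitable partitions obstruct controllability of linear networks [9], and their signed versions give invariant subspaces of nonlinear ones [10]. The difficulty is to show that no other obstruction exists. The closest results concern generic coupled-cell vector fields [11], or give sufficient conditions for controllability through inequivalent potentials [12] or a forcing rule on the graph [13]. They do not decide the question for a given network of identical masses.

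We therefore ask: *which dampers does an entropic network need?* We answer this for the entropy on a product of two-point simplices, that is, a box. Our contributions are as follows.

1. Along every bounded undamped motion, all affine relations among the nodes follow from synchrony, anti-synchrony and rest (Theorem 1). No genericity or small-amplitude assumption is made.
2. This gives an exact convergence criterion (Theorem 2) and a combinatorial description of the damper placements that work (Corollary 2.1).
3. The same placements work for the explicit algorithm of [3] (Theorem 3).

Background is collected in §2, the results are proved in §3, and dampers are counted on examples in §4. Open questions are listed in §5.

## 2 Notation and Preliminaries

Scalar functions act on vectors entrywise. For $x=(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, the $a$-th coordinate of $x_i$ is $x_i[a]$. We call $x$ a *consensus point* if all the $x_i$ agree.

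### 2.1 Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ nodes and incidence matrix $E$. For edge weights $s\ge0$, put
$$L_s=E\operatorname{diag}(s)E^\top,\qquad E_s=(E\operatorname{diag}\sqrt s)\otimes I_n .$$
We also write $L_s$ for $L_s\otimes I_n=E_sE_s^\top$, the Laplacian of $n$ disjoint copies of $\mathcal G$.

A *synchrony space* is a nonempty affine subspace $\mathcal A$ defined by equations of the forms $z_i=z_j$, $z_i=-z_j$ and $z_i=c$. Equivalently, each entry is a constant, or is plus or minus one of several free parameters. Let $\vec{\mathcal A}$ be its direction space. We call $\mathcal A$ *$L$-invariant* if $L\mathcal A\subset\vec{\mathcal A}$.

A partition of $\mathcal V$ is *equitable* if, for distinct cells $C,C'$, the sum $\sum_{j\in C'}s_{ij}$ is the same for all $i\in C$. (This is also called almost equitable.) Equivalently, the vectors that are constant on cells form an $L_s$-invariant subspace.

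### 2.2 Convex analysis

On a box $[-1,1]^M$, let
$$\psi(x)=\tfrac12\sum_i\big[(1+x_i)\ln(1+x_i)+(1-x_i)\ln(1-x_i)\big].$$
Up to a constant, this is the negative entropy of the distributions $\big(\frac{1+x_i}2,\frac{1-x_i}2\big)$. It is $1$-strongly convex, and $y=\nabla\psi(x)$ means $x=\tanh y$. Its Bregman divergence is
$$B_\psi(x',x)=\psi(x')+\sum_i(\ln\cosh y_i-x_i'y_i).$$

A *Nash function* is a real-analytic semialgebraic function. We allow complex linear combinations of these.

**Lemma 1.** *Let $L$ be a Laplacian on $M$ nodes, with range $\mathcal R$, and let $y^0\in\ker L$. Then $\Phi(y)=L\tanh y$ is an analytic diffeomorphism from $y^0+\mathcal R$ onto the convex set $\mathcal U=L(-1,1)^M$. Moreover, $\Phi(y^0)=0$, and $\Xi=\exp(2\Phi^{-1})$ is Nash.*

*Proof.* If $\Phi(y)=\Phi(y')$, then $\langle\tanh y-\tanh y',y-y'\rangle=0$, so $y=y'$. Likewise, the derivative $L\operatorname{diag}(1-\tanh^2y)$ is injective on $\mathcal R$.

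Given $z\in(-1,1)^M$, minimize $\psi(x)-\langle y^0,x\rangle$ over the part of $z+\ker L$ in the box. The minimizer is interior, because $\psi$ has infinite slope at the boundary. Its gradient $y=\nabla\psi(x)$ lies in $y^0+\mathcal R$, and $\Phi(y)=Lz$.

Since $y^0$ is constant on connected components, $\Phi(y^0)=0$. Finally, $X=\Xi(w)$ is characterized by $X>0$, by $L\frac{X-1}{X+1}=w$, and by the value of $\prod_{i\in C}X_i$ on each component $C$. These conditions are semialgebraic. ∎

### 2.3 Differential algebra

We use the following *identity principle*. If a Nash function on a connected open set vanishes on a Zariski dense subset, then it is zero. Indeed, the constant term of its minimal polynomial vanishes on that subset.

The next lemma is a special case of the Kolchin–Ostrowski theorem [14].

**Lemma 2.** *Let $\Bbbk_0\subset\Bbbk$ be fields of characteristic zero, with $\Bbbk_0$ algebraically closed. Let $D_0$ be a derivation of $\Bbbk$ that vanishes on $\Bbbk_0$. Suppose $D_0U_j=c_jU_j$ and $U_j\ne0$, where $c_1,\dots,c_\rho\in\Bbbk_0$ are linearly independent over $\mathbb Q$. Then:*

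1. *$U_1,\dots,U_\rho$ are algebraically independent over $\Bbbk_0$.*
2. *If $g$ is algebraic over $\Bbbk_0(U)$ and $D_0g\in\Bbbk_0$, then $g\in\Bbbk_0$.*

*Proof.* Distinct monomials in $U$ are eigenvectors of $D_0$ with distinct eigenvalues, which proves part 1.

Expand the elements of $\Bbbk_0(U)$ in iterated Laurent series. This shows that the kernel of $D_0$ on $\Bbbk_0(U)$ is $\Bbbk_0$, and that its image contains no nonzero element of $\Bbbk_0$. Taking the trace of $g$ therefore gives $D_0g=0$. Differentiating the monic minimal polynomial of $g$ then shows that its coefficients lie in $\Bbbk_0$. ∎

## 3 Partially damped network dynamics for distributed optimization

Consider the problem
$$\text{minimize } f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{subject to } E_s^\top x=0,\ \ x\in\mathcal X=[-1,1]^{nN}.\tag{P}$$
With kinetic energy $\psi$, the dynamics of [3] is
$$\dot y=-L_dx-E_su-\nabla f(x),\qquad \dot u=E_s^\top x,\qquad x=\tanh y.\tag{MSD}$$
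We say that (MSD) *converges* if $x(t)$ tends to a solution of (P) from every initial state $(y,u)$.

**Assumption 1.**

1. $\mathcal G$ is connected, $s>0$ and $d\ge0$. An edge $e$ is *damped* if $d_e>0$.
2. Each $f_i:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient.
3. (P) has a solution $x^\star=\mathbf 1\otimes\xi^\star$ such that $\bar g=\frac1N\sum_i\nabla f_i(\xi^\star)$ satisfies $\bar g[a]\ne0$ whenever $|\xi^\star[a]|=1$.

**Remark 1.** Item 3 is strict complementarity. It holds whenever (P) has an interior solution, and for all linear costs.

Let $J=\{a:|\xi^\star[a]|<1\}$, so that $\bar g$ vanishes on $J$. Choose $u^\star$ with $\nabla f(x^\star)+E_su^\star=\mathbf 1\otimes\bar g$, and set
$$\ell(x)=f(x)+\langle E_su^\star,x\rangle+\tfrac12\langle L_dx,x\rangle,\qquad \mathcal M=\operatorname*{argmin}_{\mathcal X}\ell .$$
By convexity, for $x\in\mathcal X$,
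$$\ell(x)-\ell(x^\star)\ge\tfrac12\langle L_dx,x\rangle+\sum_i\sum_{a\notin J}|\bar g[a]|\,\big|x_i[a]-\xi^\star[a]\big|.\tag{1}$$
The consensus points of $\mathcal M$ are the solutions of (P). Every point of $\mathcal M$ minimizes $\ell-\langle\mathbf 1\otimes\bar g,\cdot\rangle$ over $\mathbb R^{nN}$, so $\nabla\ell=\mathbf 1\otimes\bar g$ on $\mathcal M$.

To cover discrete time as well, we call $(y,u)$ an *approximate trajectory* if it solves (MSD) up to an additive error $e(t)$ that is bounded, integrable and tends to zero. A subscript $J$ selects the coordinates in $J$.

**Lemma 3.** *Under Assumption 1, along any approximate trajectory, $x(t)$ approaches $\mathcal M$ and $(y_J,u_J)$ is bounded. The limit set $\Omega$ of $(y_J,u_J)$ is invariant under*
$$\dot y_J=-E_s(u_J-u_J^\star),\qquad \dot u_J=E_s^\top\tanh y_J.\tag{MS}$$
*If $\Omega$ contains an equilibrium of (MS), then $x(t)$ tends to a solution of (P).*

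*Proof.* As in [3], let $V=B_\psi(x^\star,x)+\frac12\|u-u^\star\|^2$. Without the error, $\dot V=-\langle\nabla\ell(x),x-x^\star\rangle$. Hence
$$\dot V\le\ell(x^\star)-\ell(x)+C(1+\|u\|)\|e\|.\tag{2}$$
By Gronwall's inequality $V$ is bounded, and so are $u$ and $y_J$. It follows that $V$ converges and that $\ell(x)-\ell(x^\star)$ is integrable. Since $x(t)$ is Lipschitz, it approaches $\mathcal M$.

In particular, $\nabla\ell(x(t))_J\to0$. Thus $(y_J,u_J)$ solves (MS) up to a vanishing error, and $\Omega$ is invariant by continuous dependence.

By (1), the coordinates of $x-x^\star$ outside $J$ are integrable. Hence the corresponding coordinates of $u$ converge, and so does their contribution to $V$. The remaining part $V_J$ therefore converges too.

An equilibrium in $\Omega$, completed by $(x^\star,u^\star)$ outside $J$, is another valid choice of $(x^\star,u^\star)$. For that choice, $V_J$ tends to zero along a subsequence, and hence tends to zero. ∎

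Solutions of (MS) satisfy an equation of the form
$$\ddot y=-L\tanh y,\tag{3}$$
where $L$ is the Laplacian of a possibly disconnected graph on $M$ nodes. To find the affine relations along such a motion, we study its Zariski closure at infinite complex velocity. There the forces are negligible and the motion becomes a straight line.

Fix a bounded nonconstant solution $y:\mathbb R\to\mathbb R^M$ of (3). Its component in $\ker L$ is affine in $t$ and bounded, so it is a constant $y^0$. Put
$$x=\tanh y,\qquad v=\dot y,\qquad X=e^{2y}.$$
These analytic functions generate a field $K=\mathbb C(X,v)$. It carries the derivation $D=d/dt$, with
$$DX_i=2v_iX_i,\qquad Dx_i=(1-x_i^2)v_i,\qquad Dv=-Lx.\tag{4}$$

Let $r\ge1$ be the transcendence degree of $\mathbb C(v)$ over $\mathbb C$. The projective Zariski closure of $v(\mathbb R)$ meets the hyperplane at infinity in dimension $r-1$. Choose a real $r\times M$ matrix $\Lambda$ that annihilates none of these points at infinity. By Noether normalization, $\lambda=\Lambda v$ is a transcendence basis of $\mathbb C(v)$. Write $\tau=1/\lambda_1$ and $\beta_j=\lambda_j/\lambda_1$ for $2\le j\le r$.

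Let $\zeta$ be a transcendence basis of $K$ over $\mathbb C(\lambda)$. Let $\Bbbk_0\subset\Bbbk$ be the algebraic closures of $\mathbb C(\beta)$ and $\mathbb C(\beta,\zeta)$. By the Newton–Puiseux theorem, $K$ embeds over $\mathbb C(\lambda,\zeta)$ in the field of Puiseux series in $\tau$ over $\Bbbk$. We call such an embedding an *expansion*.

If $g=g_0\tau^\kappa+\cdots$ with $g_0\neq0$, where the dots denote higher powers of $\tau$, put $\deg g=-\kappa$. The degree of a vector is the largest degree of its entries.

The coefficients of $v$ lie in $\Bbbk_0$, because $v$ is algebraic over $\mathbb C(\lambda)$. Also $\deg v=1$: if it were larger, the leading coefficient of $v$ would be a point at infinity annihilated by $\Lambda$. Thus
$$v=b\,\tau^{-1}+\cdots,\qquad b\in\Bbbk_0^M,\qquad \Lambda b=(1,\beta_2,\dots,\beta_r).\tag{5}$$

**Lemma 4.** *Consider an expansion with $\deg D\zeta\le1$. There is a derivation $D_0$ of $\Bbbk$, vanishing on $\Bbbk_0$, such that for $g\in K$,*
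$$g=g_0\tau^\kappa+\cdots\quad\Longrightarrow\quad Dg=(D_0g_0)\tau^{\kappa-1}+\cdots.\tag{6}$$
*The leading coefficients $U_i$ of the $X_i$ satisfy $D_0U_i=2b_iU_i$. The rank $\rho$ of the $b_i$ over $\mathbb Q$ satisfies $r\le\rho\le|\zeta|$.*

*Proof.* Derivations extend uniquely to algebraic extensions. So on $K$ we have
$$D=\frac{D\tau}{\tau}\,\tau\partial_\tau+\sum_j(D\beta_j)\partial_{\beta_j}+\sum_j(D\zeta_j)\partial_{\zeta_j},\tag{7}$$
and the operators $\tau\partial_\tau$, $\partial_{\beta_j}$, $\partial_{\zeta_j}$ act termwise on series. None of them raises the degree.

Let $A=\deg Lx$. By (4), $D\tau/\tau$ and $D\beta_j$ have degree at most $A-1$. Hence
$$\deg Dg\le\deg g+m,\qquad m=\max\{A-1,1\}.$$

We claim that $A\le1$. Suppose instead that $A>1$, so that $m<A$. Let $S=\{i:\deg x_i\ge A\}$. For $i\in S$, the identity $v_i=Dx_i/(1-x_i^2)$ gives $\deg v_i\le m-A$. Therefore
$$\deg(Lx)_i=\deg Dv_i\le2m-A<A .$$
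The entries of $x$ outside $S$ have degree less than $A$, so $\deg L_{SS}x_S<A$.

Since $L$ is positive semidefinite, $\ker L_{SS}\subset\ker L_{\cdot S}$. Hence $L_{\cdot S}=BL_{SS}$ for a constant matrix $B$, and $\deg L_{\cdot S}x_S<A$. This gives $\deg Lx<A$, a contradiction.

The first two groups of coefficients in (7) thus have degree at most $0$. So (6) holds with $D_0=\sum_j\gamma_j\partial_{\zeta_j}$, where $\gamma_j$ is the coefficient of $\tau^{-1}$ in $D\zeta_j$. The equation for $U_i$ follows from (4). Finally, (5) gives $\rho\ge r$, and Lemma 2 gives $\rho\le|\zeta|$. ∎

**Theorem 1.** *Let $L$ be the Laplacian of any weighted graph, and let $y$ be a bounded solution of (3) on $\mathbb R$. Then the affine hull of $\{\tanh y(t):t\in\mathbb R\}$ is an $L$-invariant synchrony space.*

*Proof.* The constant case is trivial. Otherwise, use the notation above and put $\mu=D\lambda$.

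*Step 1: the $2r$ functions $\lambda,\mu$ are algebraically independent.* Choose $\zeta$ among the $X_i$. Then $\deg D\zeta\le1$ by (4) and (5). Lemma 4 shows that $K$ has transcendence degree at least $2r$.

Let $\delta$ be a derivation of $K$ that vanishes on $\mathbb C(v,Dv)$, and set $\eta_i=\delta X_i/(2X_i)$. Then $\eta$ sums to zero on each connected component, and $L\operatorname{diag}(1-x^2)\eta=0$. By Lemma 1, this linear system has full column rank at each real time, and hence over $K$. Thus $\delta=0$, which means that $K$ is algebraic over $\mathbb C(v,Dv)$.

Since $Dv=(\partial v/\partial\lambda)\mu$, the field $K$ is algebraic over $\mathbb C(\lambda,\mu)$. The claim follows.

*Step 2: the motion is Zariski dense in a coset of a torus.* Near a generic time, the implicit function theorem gives $v(t)=p(\lambda(t))$, with $p$ a real Nash map on a ball. By the identity principle, $p$ takes values in $\mathcal R$. Lemma 1 gives
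$$X=\Xi(-p'(\lambda)\mu).\tag{8}$$

Now regard $(\lambda,\mu)$ as independent variables, with $\lambda$ in the ball and $-p'(\lambda)\mu\in\mathcal U$. This open set is connected, because its slices in $\mu$ are convex and contain $0$. By Step 1 and the identity principle, restricting its Nash functions to the trajectory is injective. We may therefore identify $v$ with $p$, identify $X$ with the right side of (8), and expand in $\mu$ at $\mu=0$.

The Taylor coefficients of $X_i^{\pm1}$ and $x_i$ are polynomials in the entries of $p'=\partial v/\partial\lambda$, which belong to $\mathbb C(v)$. Embed $\mathbb C(v)$ in $\Bbbk_0((\tau^{1/h}))$ for some integer $h$. Since $\deg v=1$, we have $\deg p'\le0$. Consequently,
$$X_i^{\pm1},\ x_i\in\Bbbk_0[[\mu]][[\tau^{1/h}]],\qquad X|_{\mu=0}=e^{2y^0}.$$
The coefficients of the powers of $\tau$ are algebraic over $\mathbb C(\beta,\mu)$, because $K$ is algebraic over $\mathbb C(\lambda,\mu)$. So this is an expansion with $\zeta=\mu$.

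In this expansion, $D\mu=-\Lambda L\operatorname{diag}(1-x^2)v$ has degree at most $1$. Lemma 4 applies and gives $\rho=r$. Relabel so that $b_1,\dots,b_r$ are independent over $\mathbb Q$. By Lemma 2, $\Bbbk$ is algebraic over $\Bbbk_0(U_1,\dots,U_r)$.

Take $q\in\mathbb Z^M$ with $\langle q,b\rangle=0$, and set $g=e^{2\langle q,y-y^0\rangle}-1\in K$. Then
$$Dg=2\langle q,v\rangle(1+g).$$
Suppose $g\ne0$. Then $g=g_0\tau^\kappa+\cdots$, where $\kappa\ge0$ and $g_0\in\Bbbk_0[[\mu]]$ is nonzero with zero constant term. Apply (6).

- If $\kappa=0$, then $D_0g_0=2\langle q,b\rangle(1+g_0)=0$.
- If $\kappa>0$, then $D_0g_0$ is the coefficient of $\tau^{\kappa-1}$ in $Dg/(1+g)=2\langle q,v\rangle$, so it lies in $\Bbbk_0$.

In both cases Lemma 2 gives $g_0\in\Bbbk_0$, a contradiction. Hence $g=0$.

It follows that $y(t)\in y^0+\mathcal T$, where $\mathcal T$ is the rational subspace of dimension $r$ orthogonal to all these $q$. The functions $X_1,\dots,X_r$ are algebraically independent, since they have degree zero and their leading coefficients are algebraically independent. So $X(\mathbb R)$ is Zariski dense in $\exp(2y^0+\mathcal T\otimes\mathbb C)$, an irreducible variety of dimension $r$.

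*Step 3: affine relations.* By Step 2, any relation $\sum_ic_i\tanh y_i(t)\equiv c_0$ holds at every point of $y^0+\mathcal T$. Move the constant entries to the right side, and combine the entries that agree up to sign on $y^0+\mathcal T$. On a generic real line in this space, the relation becomes
$$\sum_jC_j\tanh(\omega_jz+\theta_j)\equiv C_0,$$
with distinct real pairs $(\omega_j,\theta_j)$ and $\omega_j>0$.

If some $C_j\ne0$, choose such a $j$ with $\omega_j$ largest. No other term present has a pole at $z=(-\theta_j+\mathrm i\pi/2)/\omega_j$, which is impossible. So every $C_j$ vanishes.

Thus all affine relations follow from those of the forms $x_i=\pm x_j$ and $x_i=c$, and the affine hull $\mathcal A$ is a synchrony space. Since $\tanh$ is odd and injective, $y$ satisfies the corresponding equations. Hence $Lx=-\ddot y\in\vec{\mathcal A}$, and $L\mathcal A\subset\vec{\mathcal A}$. ∎

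**Remark 2.** The linear equation $\ddot y=-Ly$ has no such property, since every eigenvector with positive eigenvalue spans the affine hull of a motion.

Call an $L_s$-invariant synchrony space $\mathcal A\subset\mathbb R^{nN}$ *hidden* if both of the following hold:

- $L_s\mathcal A\neq\{0\}$.
- There is a consensus point $\bar x\in\mathcal A$, with $|\bar x_J|<1$ entrywise, such that $\mathcal M$ contains a neighborhood of $\bar x$ in $\mathcal A$.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *If no synchrony space is hidden, then $x(t)$ tends to a solution of (P) along every approximate trajectory.*
2. *If $x^\star$ is interior and some synchrony space is hidden, then (MSD) does not converge.*

*Proof.* For part 1, the case $J=\emptyset$ follows from (1) and Lemma 3. Otherwise, suppose convergence fails. By Lemma 3, $\Omega$ contains no equilibrium.

Take a minimal compact invariant set $\Omega_0\subset\Omega$ and an invariant probability measure on it. Every orbit in $\Omega_0$ is dense, and the measure has full support. Map $\Omega_0$ into $\mathcal M$ by setting $x_J=\tanh y_J$ and $x=x^\star$ outside $J$.

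By Theorem 1, the affine hull $\mathcal A$ of the image is an $L_s$-invariant synchrony space. If $L_s\mathcal A=\{0\}$, then $u_J$ and $\dot y_J$ are constant along an orbit, and boundedness makes that orbit an equilibrium. So $L_s\mathcal A\ne\{0\}$.

The mean $\bar x$ of $x$ lies in the relative interior of the convex hull of the image, and this hull lies in $\mathcal M$. The mean of $\dot u_J$ is zero, so $\bar x$ is a consensus point. Also $|\bar x_J|<1$, because $y_J$ is bounded. Hence $\mathcal A$ is hidden.

For part 2, let $\mathcal A$ be hidden and put $y^0=\operatorname{artanh}\bar x$. Choose a small nonzero $\eta\in L_s\mathcal A$, and start (MS) at $(y^0+\eta,u^\star)$. Then $\dot y(0)=0$, and invariance keeps $y$ in $y^0+\vec{\mathcal A}$.

The energy $B_\psi(\bar x,x)+\frac12\|u-u^\star\|^2$ is a small positive constant. Hence $x$ stays in $\mathcal M$, where $\nabla\ell=0$, and the motion also solves (MSD).

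Suppose $x$ tended to a consensus point. Since $y-y^0\in\operatorname{range}L_s$, that point would be $\bar x$. As $\ddot y$ is bounded, $\dot y\to0$. Since $u-u^\star\in\operatorname{range}E_s^\top$, this forces $u\to u^\star$, contradicting conservation of energy. ∎

Call the costs *off-center* if no solution of (P) has a zero entry. In terms of probabilities, no optimal marginal equals $(\frac12,\frac12)$.

**Corollary 2.1.** *Fix $\mathcal G$, $s$ and $d$, and consider the costs that satisfy Assumption 1.*

1. *(MSD) converges for all such costs if and only if every linear $L_s$-invariant synchrony space in $\ker L_d\subset\mathbb R^N$ lies in $\operatorname{span}\mathbf 1$.*
2. *(MSD) converges for all such off-center costs if and only if every equitable partition with at least two cells separates the ends of some damped edge.*

*Proof.* Let $\mathcal A$ be hidden. Since $L_s\bar x=0$, the space $\vec{\mathcal A}$ is $L_s$-invariant, and by (1) it lies in $\ker L_d$. Its projection $\mathcal S_a\subset\mathbb R^N$ onto coordinate $a$ is a linear synchrony space with the same two properties. For some $a$ we have $L_s\mathcal S_a\ne\{0\}$. This proves sufficiency in part 1.

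Now let the costs be off-center, and let $\mathcal S_a\ne\{0\}$. The numbers $\bar x_i[a]$ are equal and nonzero, so entries of coordinate $a$ that share a parameter have the same sign. Thus $\mathcal S_a$ is spanned by the indicator vectors of disjoint sets.

Let $W$ be the union of these sets. The vector $L_s\mathbf 1_W\in\mathcal S_a$ vanishes outside $W$, so connectivity gives $W=\mathcal V$. The sets therefore form an equitable partition that separates no damped edge. It has at least two cells when $L_s\mathcal S_a\ne\{0\}$. This proves sufficiency in part 2.

Conversely, let $\mathcal S$ be an offending subspace, or the space of vectors constant on the cells of an offending partition. In part 1 take $f=0$ and $\bar x=0$. In part 2 take
$$f_i=\operatorname{dist}\big(\cdot,[\tfrac14,\tfrac34]^n\big)^2,\qquad \bar x=\tfrac12\mathbf 1.\tag{9}$$
Then $\mathcal S\otimes\mathbb R^n$ is hidden, and Theorem 2 applies. ∎

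**Corollary 2.2.** *Under Assumption 1, if the costs are off-center and (P) has a unique solution, then (MSD) converges for every $d\ge0$, including $d=0$.*

*Proof.* Let $\mathcal A$ be hidden. By the previous proof, each coordinate is constant on $\mathcal A$ either at all nodes or at none. Setting the constant coordinates of $\bar x$ to zero gives a nonzero consensus vector in $\vec{\mathcal A}$. Moving $\bar x$ slightly along it gives a second solution. ∎

The explicit algorithm of [3] reads, in this geometry,
$$\begin{aligned}y^{k+1}&=y^k-\alpha^k\big(L_dx^k+E_su^k+\nabla f(x^k)\big),\qquad x^{k+1}=\tanh y^{k+1},\\ u^{k+1}&=u^k+\alpha^kE_s^\top x^{k+1}.\end{aligned}\tag{MSD-ex}$$
The step size rule in [3] requires $\alpha^ks\le d$, which allows no positive step once a damper is removed.

**Theorem 3.** *Suppose Assumption 1 holds and no synchrony space is hidden. If $\alpha^k>0$, $\sum_k\alpha^k=\infty$ and $\sum_k(\alpha^k)^2<\infty$, then the iterates $x^k$ of (MSD-ex) converge to a solution of (P).*

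*Proof.* Interpolate $(y^k,u^k)$ linearly over consecutive intervals of length $\alpha^k$. The functions $\tanh$ and $\nabla f|_{\mathcal X}$ are Lipschitz. So on the $k$-th interval the interpolant solves (MSD) with error
$$\|e\|\le C\alpha^k(1+\|u^k\|).$$
Inequality (2) gives $1+V^{k+1}\le\big(1+C'(\alpha^k)^2\big)(1+V^k)$, so $u^k$ is bounded. Hence $e$ is bounded, integrable and tends to zero. Theorem 2 now applies. ∎

## 4 Examples

We count the damped edges needed for convergence with all off-center costs satisfying Assumption 1.

*Damping the edges at a single node always suffices.* If an equitable partition separates none of these edges, that node has no edge leaving its cell. By equitability, neither does any other node of the cell. The cell is therefore all of $\mathcal V$. So the minimum degree is an upper bound, for any spring constants. In particular, one damper suffices on a tree and five on a planar graph.

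With quadratic kinetic energy, the number needed is at least the multiplicity of any positive eigenvalue $\omega^2$ of $L_s$. With fewer dampers, the eigenspace contains some $\eta\ne0$ with $L_d\eta=0$. For the costs (9) and small $\epsilon$, the motion $x_i(t)=(\frac12+\epsilon\eta_i\cos\omega t)\mathbf 1$ then never decays.

For unit spring constants this gives the following comparison.

| Graph | Quadratic energy | Entropy |
|---|---|---|
| Star on $N\ge3$ nodes | at least $N-2$ | exactly $1$ |
| $m$-cube, $m\ge2$ | at least $\binom m{\lfloor m/2\rfloor}$ | exactly $m$ |
| Complete graph on $N$ nodes | at least $N-1$ | exactly $N-1$ |

The lower bounds in the last column also follow from Corollary 2.1. The partition into singletons is always equitable. On the cube, the $m$ coordinate bisections are equitable and cut disjoint sets of edges. On the complete graph every partition is equitable, so the damped edges must connect all nodes.

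The off-center hypothesis in Corollary 2.2 cannot be dropped. Take a three-node path with unit springs, $n=1$, $d=0$, $f_2(z)=z^2$ and $f_1=f_3=0$. The solution is unique, but $\{(z,0,-z)\}$ is hidden.

## 5 Conclusions

For entropy on a box, synchrony and anti-synchrony are the only ways for an oscillation to escape the dampers. The spectral test of the Euclidean theory becomes a combinatorial one, and the number of dampers can drop exponentially.

The results have limits. They assume differentiable costs and strict complementarity, and they give no rate for the last iterate. We have not proved the analogue of Theorem 1 for entropy on a simplex with three or more vertices, where the scalar identity behind the degree bound in Lemma 4 is unavailable.

## References

1. J. Wang and N. Elia. Control approach to distributed optimization. *Allerton Conference*, 2010.
2. B. Gharesifard and J. Cortés. Distributed continuous-time convex optimization on weight-balanced digraphs. *IEEE Trans. Automat. Control*, 2014.
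3. Y. Yu, B. Açıkmeşe and M. Mesbahi. Mass-spring-damper networks for distributed optimization in non-Euclidean spaces. arXiv, 2018; *Automatica*, 2020.
4. Y. Sun and S. Shahrampour. Distributed mirror descent with integral feedback: asymptotic convergence analysis of continuous-time dynamics. arXiv:2009.06747.
5. A. van der Schaft and B. Maschke. Port-Hamiltonian systems on graphs. arXiv:1107.2006.
6. S. E. Tuna. Synchronization of harmonic oscillators under restorative coupling with applications in electrical networks. arXiv:1507.08428.
7. F. Koerts, M. Bürger, A. van der Schaft and C. De Persis. Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. arXiv:1709.02629.
8. T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Part I. arXiv:1707.07349.
9. A. Rahmani, M. Ji, M. Mesbahi and M. Egerstedt. Controllability of multi-agent systems from a graph-theoretic perspective. *SIAM J. Control Optim.*, 2009.
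10. J. Neuberger, N. Sieben and J. Swift. Synchrony and antisynchrony for difference-coupled vector fields on graph network systems. *SIAM J. Appl. Dyn. Syst.*, 2019.
11. R. Joly. Observation and inverse problems in coupled cell networks. *Nonlinearity*, 2012.
12. N. Cuneo and J.-P. Eckmann. Controlling general polynomial networks. arXiv:1301.1235.
13. N. Cuneo, J.-P. Eckmann, M. Hairer and L. Rey-Bellet. Non-equilibrium steady states for networks of oscillators. arXiv:1712.09413.
14. E. R. Kolchin. Algebraic groups and algebraic dependence. *Amer. J. Math.*, 1968.
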